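# Higher-order derivatives, duality and exact exponents for convex semialgebraic set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study higher-order derivatives in which each coordinate of a fixed linear coordinate system has its own order. For a set-valued mapping with convex semialgebraic graph, such a derivative exists and is a convex body along every ray on which the values are bounded and have interior points. We then differentiate a semialgebraic conic program whose right-hand side is affine in a parameter $t$. The program and its dual are assumed strictly feasible for small $t>0$, and nothing is assumed at $t=0$. The two derived problems are dual to each other and strictly feasible, and their common value is the coefficient of the first nonaffine term of the value function. For semidefinite programs with $n\times n$ matrices, $n\ge 2$, we determine exactly which exponents this term can have. We also prove that the central path of a strictly feasible semidefinite pair is analytic in $t^{1/q}$ for some integer $q\le 2^{n-2}$, and that this bound is sharp.

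*MSC:* 90C31; 90C46; 90C22; 49J53; 14P10

*Keywords:* Set-valued optimization; Higher-order derivative; Duality; Curve selection; Semidefinite programming; Central path

## 1. Introduction

The dual of a convex program bounds the optimal value, and its solutions give the rate at which this value changes under perturbation. This information is of first order, and it may be lost when no constraint qualification holds. One would therefore like to differentiate the program to higher order and to dualize the result.

In [9], Li, Teo and Yang built a Mond–Weir dual of a convex set-valued problem from the $m$th-order contingent derivatives of [1], and proved weak, strong and converse duality theorems for it. Their directions point into the epigraph. For such directions the $m$th-order contingent set is determined by the tangent cone (Remark 2.1). This leaves open whether a convex problem has a derivative that retains its higher-order behaviour and to which duality still applies. In [5], Bonnans and Shapiro present dual pairs of auxiliary problems for the terms of order $t$, $t^2$ and $t^{1/2}$ in the optimal value, under regularity and second-order conditions. In [16], Schulz showed that a smooth convex function of finite type has a weighted homogeneous principal part in suitable linear coordinates. In [10], McNeal showed that lines suffice to measure the order of contact of complex curves with a smooth convex domain of finite type. These two results suggest that convexity makes curved coordinates unnecessary.

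More is known for semidefinite programs with $n\times n$ matrices. In [17], Sturm proved error bounds with Hölder exponent at least $2^{1-n}$. In [13], Pataki and Touzov found a chain of power inequalities among the variables after a linear change of coordinates. In [8], Halická proved that the central path is analytic at its limit under strict complementarity, and a class of degenerate problems was treated in [6]. For general problems with $m$ equations, Basu and Mohammad-Nezhad [2,3] proved that the path converges at rate $t^{1/\gamma}$ with $\gamma=2^{O(m+n^2)}$, and that it is analytic in $t^{1/q}$ with $q=2^{O(m^2+n^2m+n^4)}$. These are the best general bounds known to us.

In this paper, the scalar $h^m$ in the contingent derivative is replaced by a one-parameter group $t^A$ of linear maps. Our results are the following.

- A mapping with convex semialgebraic graph has a derivative of this kind that is a convex body, along any ray on which its values are bounded and have interior points (Theorem 3.1).
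- Suppose that a semialgebraic conic pair is strictly feasible for small $t>0$. However degenerate it is at $t=0$, it has a derived pair that is strictly feasible. The derived pair gives the first nonaffine term of the value function and the limiting shape of the approximate primal and dual solution sets (Theorems 4.1–4.3).
- For $n\ge2$, a number $\theta\in(0,1)$ is the exponent of this term for some $n\times n$ semidefinite program if and only if $2\theta$ is rational with denominator at most $2^{n-2}$. There are corresponding lists for $\theta<0$ and $\theta>1$ (Theorem 5.1).
- For strictly feasible $n\times n$ semidefinite pairs, the least $q$ that makes the central path analytic in $t^{1/q}$ takes exactly the values $1,2,\dots,2^{n-2}$ (Theorem 5.2).

All spaces are finite-dimensional, and perturbations depend on one parameter. Later terms of the value function are not treated; Theorem 4.3 shows that strictly feasible derived pairs cannot reach them.

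Section 2 contains a monomial curve selection theorem for convex sets and a normal form for families of norms. Section 3 constructs the derivative of a set-valued mapping. Section 4 proves weak, strong and converse duality for the derived problems. Section 5 determines the orders that occur in semidefinite programming.

## 2. Mathematical preliminaries and higher-order tangent sets

The spaces $E,X,Y,Z$ are Euclidean, with norm $|\cdot|$. A cone is *proper* if it is closed, convex, pointed and has nonempty interior. We write $K^+=\{s:\langle x,s\rangle\ge0\ \forall x\in K\}$. Limits in $t$ are taken as $t\to0^+$, and limits of sets are Painlevé–Kuratowski limits. We use three standard facts.

**(F1)** A semialgebraic function of $t>0$ is given near $0$ by a convergent Puiseux series with finitely many negative powers. A semialgebraic family of nonempty sets $C_t$ has a semialgebraic selection [4,7]. It also has a limit, because each function $t\mapsto\operatorname{dist}(y,C_t)$ has one in $[0,\infty]$.

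**(F2)** If convex sets $C_t$ converge to $C$, then every compact subset of $\operatorname{int}C$ lies in $\operatorname{int}C_t$ for small $t$. If the $C_t$ are closed convex cones, then $C_t^+\to C^+$ [15, Proposition 4.15 and Corollary 11.35].

**(F3)** A nontrivial linear combination of $r+1$ distinct real powers of $\tau$ has at most $r$ positive zeros (Descartes' rule).

**Definition 2.1** ([1]). The $m$th-order contingent set of $C$ at $(x_0,v_1,\dots,v_{m-1})$ is
$$T_C^{(m)}(x_0,v_1,\dots,v_{m-1})=\limsup_{h\to0^+}\frac{C-x_0-hv_1-\dots-h^{m-1}v_{m-1}}{h^m}.$$

**Remark 2.1.** Let $C$ be convex, $x_0\in C$ and $v_i\in C-x_0$, as in [9]. Then this set is the closure of $\mathbb R_+(C-x_0)+\operatorname{span}\{v_i\}$. One inclusion is clear. For the other, if $x\in C$, $r\ge0$ and $r_i\in\mathbb R$, then $x_0+\sum_i(h^i+r_ih^m)v_i+rh^m(x-x_0)\in C$ for small $h$.

For general directions, convexity limits the number of $v_i$ that are needed.

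**Theorem 2.1** (*Monomial curve selection*). *Let $C\subset E$ be convex and let $\gamma:(0,1]\to C$ be semialgebraic. There are $u_0\in E$, linearly independent vectors $v_1,\dots,v_r$ and distinct nonzero rationals $a_1,\dots,a_r$ such that*
$$\tilde\gamma(t)=u_0+t^{a_1}v_1+\dots+t^{a_r}v_r\in C\quad\text{for small }t.$$
*For every affine function $\ell$, the germs $\ell\circ\gamma$ and $\ell\circ\tilde\gamma$ either both vanish or have the same sign and leading exponent.*

**Proof.** By Gaussian elimination on leading terms, the space of germs $\ell\circ\gamma$ has a basis $1,g_1,\dots,g_r$ with $g_i(t)\sim t^{a_i}$ and distinct nonzero $a_i$. Write $\gamma=u_0+\sum g_iu_i$. Each $g_i$ is an affine function of $\gamma$, so $u_1,\dots,u_r$ are independent.

For $j=1,\dots,r+1$, the points $p_j(t)=(t^{-a_i}g_i(jt))_i\in\mathbb R^r$ converge to $(j^{a_i})_i$. By (F3) these limits are affinely independent. Their barycentre $(k_i)_i$ therefore lies in the convex hull of the $p_j(t)$ for small $t$, and all $k_i$ are positive. The affine map $p\mapsto u_0+\sum t^{a_i}p_iu_i$ sends $p_j(t)$ to $\gamma(jt)\in C$. Hence $\tilde\gamma(t)\in C$ with $v_i=k_iu_i$. The last assertion follows because $0,a_1,\dots,a_r$ are distinct and $k_i>0$. □

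Such a curve is an orbit of a one-parameter group, which leads to the next definition.

**Definition 2.2.** A *weight operator* on $E$ is a diagonalizable linear operator $A$ with rational eigenvalues, called its *orders*. We write $\Pi_a$ for its spectral projections, with $\Pi_a=0$ if $a$ is not an order, and $t^A=\sum_at^a\Pi_a$. For a closed convex semialgebraic cone $K$ we put $K^A=\lim t^{-A}K$.

By (F2),
$$(K^A)^+=\lim t^{A^*}K^+. \tag{1}$$

**Proposition 2.1.** *Let $\|\cdot\|_t$ be norms on $E$ such that $(t,x)\mapsto\|x\|_t$ is semialgebraic and, for some constant $M$,*
$$\|x\|_t\le M\|x\|_{t/2}\quad\text{for all }x\text{ and all small }t. \tag{2}$$
*Then there is a weight operator $A$ such that $x\mapsto\|t^Ax\|_t$ converges to a norm, uniformly on the unit ball. One can choose $A$ self-adjoint. Alternatively, one can choose it to leave a given subspace $L$ invariant.*

**Proof.** For $x\ne0$, (F1) gives $\|x\|_t\sim k(x)t^{-a(x)}$ with $k(x)>0$ and $a(x)\in\mathbb Q$. The sets $\{x:\|x\|_t=O(t^{-a})\}$ form an increasing family of subspaces. Hence $a(x)$ takes finitely many values $a_1<\dots<a_r$. Let $E_1\subset\dots\subset E_r=E$ be the corresponding subspaces, and put $E_0=\{0\}$.

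Choose a complement $V_i$ of $E_{i-1}$ in $E_i$, and let $A=a_iI$ on $V_i$. Orthogonal complements give a self-adjoint $A$. If instead $V_i$ contains a complement of $L\cap E_{i-1}$ in $L\cap E_i$, then $AL\subset L$.

Put $N_t(x)=\|t^Ax\|_t$. For nonzero $x\in V_i$ we have $N_t(x)\to k(x)>0$. By the triangle inequality and (F1), $N_t$ converges pointwise to a finite seminorm $N_0$. The convergence is uniform on the unit ball, since the dimension is finite. By (2),
$$N_t(2^{-A}x)=\|(t/2)^Ax\|_t\le MN_{t/2}(x).$$
So the kernel of $N_0$ is invariant under the diagonalizable operator $2^{-A}$. If it were nonzero, it would contain a nonzero vector of some $V_i$, which is impossible. □

## 3. Higher-order derivatives of set-valued mappings

We now apply Proposition 2.1 to the values of a mapping along a ray.

**Definition 3.1.** Let $F:X\to2^Y$, let $y_0\in F(x_0)$, and let $A$ be a weight operator on $Y$. The *$A$-derivative* of $F$ at $(x_0,y_0)$ in the direction $u$ is
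$$D^AF(x_0,y_0)(u)=\limsup_{t\to0^+}\,t^{-A}\big(F(x_0+tu)-y_0\big).$$

**Theorem 3.1.** *Let $\operatorname{Graph}(F)$ be convex and semialgebraic, and let $y_0\in F(x_0)$. Suppose that $F(x_0+u)$ has nonempty interior and that $F(x_0+u/2)$ is bounded. Then there is a self-adjoint weight operator $A$, with orders in $[0,1]$, such that:*

(i) *the sets $t^{-A}(F(x_0+tu)-y_0)$ converge in the Hausdorff distance to $B=D^AF(x_0,y_0)(u)$, which is compact, convex and has nonempty interior;*

(ii) *for each $p\in\operatorname{int}B$ we have $y_0+t^Ap\in F(x_0+tu)$ for small $t$.*

*All weight operators satisfying* (i) *have the same orders and multiplicities.*

**Proof.** Put $F_t=F(x_0+tu)-y_0$ and $B_t=F_t-F_t$. Since $0\in F_0$, convexity gives $tF_1\subset F_t$. For $0<t'<t\le1/2$ it also gives $F_t\supset\lambda F_{t'}+(1-\lambda)F_1$, where $\lambda=(1-t)/(1-t')\ge1/2$. Hence $B_{t'}\subset2B_t$. In particular,
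$$tB_1\subset B_t\subset2B_{1/2},\qquad B_{t/2}\subset2B_t .$$
The gauges of the sets $B_t$ are therefore norms satisfying (2). Take the self-adjoint $A$ of Proposition 2.1. The first two inclusions show that its orders lie in $[0,1]$.

For small $t$, the sets $t^{-A}B_t$ lie between two fixed balls centred at $0$. For $y_1\in F_1$ we have $F_t\subset ty_1+B_t\subset MB_t$, with $M$ independent of $t$. Thus the sets $t^{-A}F_t$ are uniformly bounded. By (F1) they converge in the Hausdorff distance to a compact convex set $B$. Since $B-B$ contains a ball, $B$ has interior points. This proves (i), and (ii) follows from (F2).

If $A'$ also satisfies (i), then $t^{-A'}t^A$ and its inverse are bounded. The singular values of $t^A$ and $t^{A'}$ then agree up to bounded factors, so the orders agree. □

In particular, $\sup\{|y-y_0|:y\in F(x_0+tu)\}$ has exact order $t^a$, where $a$ is the least order of $A$. This rate is attained on a curve with at most $\dim Y$ nonconstant terms.

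**Example 3.1.** For $t\ge0$ let
$$F(t)=\{y\in\mathbb R^2:\ y_1\ge0,\ y_1^2\le y_2,\ y_2^2\le ty_1\}.$$
Then $F(t)=t^AF(1)$ with $A=\operatorname{diag}(1/3,2/3)$. The diameter of $F(t)$ has order $t^{1/3}$ and its area has order $t$. No translation followed by a scalar rescaling, as in Definition 2.1, produces a convex body in the limit.

**Example 3.2.** The conclusion of Theorem 3.1 fails for $F(t)=[0,t\log(1/t)]$, whose graph is convex but not semialgebraic. It also fails for $F(t)=\{y:|y_1|\le1,\ |y_2-ty_1|\le t^3\}$, which is semialgebraic with convex values. Indeed, (i) would give $F(t/2)\subset MF(t)$, and the point $(1,t/2)$ violates this.

## 4. Higher-order duality

Let $K\subset E$ be a proper semialgebraic cone, let $L\subset E$ be a subspace, and let $b,c,d\in E$. For $t>0$ consider the pair
$$(\mathrm P_t)\qquad\min\ \langle c,x\rangle\quad\text{s.t.}\quad x\in(b+td+L)\cap K,$$
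$$(\mathrm D_t)\qquad\max\ \langle c-s,b+td\rangle\quad\text{s.t.}\quad s\in(c+L^\perp)\cap K^+.$$
Let $v(t)$ be the optimal value of $(\mathrm P_t)$. The function $v$ is convex and semialgebraic. For $x\in b+t'd+L$ and $s\in c+L^\perp$,
$$\langle x,s\rangle=\langle c,x\rangle-\langle c-s,b+t'd\rangle. \tag{3}$$

A problem is *strictly feasible* if it has a feasible point in the interior of its cone. If one problem of a pair is strictly feasible and has a finite value, the other attains the same value [12, Section 4.2]. By separation, $(\mathrm D_t)$ is strictly feasible if and only if $\langle c,h\rangle>0$ for all nonzero $h\in K\cap L$.

**Remark 4.1.** The problem of [9] is to minimize $F(x)$ with respect to a cone $S\subset Y$, subject to $G(x)\cap(-D)\neq\emptyset$ for a cone $D\subset Z$. Let $S,D$ be proper and semialgebraic. Let $F$ be $S$-convex and $G$ be $D$-convex, with compact semialgebraic graphs over a common domain that has interior points. For a solution $(x_0,y_0)$ and points $e\in\operatorname{int}S$, $e'\in\operatorname{int}D$, put
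$$v(t)=\min\{r:\ y_0+re\in F(x)+S,\ \ te'\in G(x)+D\ \text{ for some }x\}.$$
This has the form $(\mathrm P_t)$. Here $K$ is the closed cone over $\{1\}\times\Gamma$, where $\Gamma=\operatorname{Graph}(F+S,G+D)$, and
$$L=\{(0,x,re,0)\},\qquad b=(1,0,y_0,0),\qquad d=(0,0,0,e').$$
Both problems are strictly feasible for $t>0$, with no constraint qualification at $t=0$. For the primal, move $(x_0,y_0,0)$ slightly towards $\operatorname{int}\Gamma$ and add a suitable element of $\{0\}\times S\times D$. For the dual, note that $K\cap L$ is the ray through $(0,0,e,0)$. The last two components of a dual feasible $s$ are multipliers $(l,\mu)\in S^+\times D^+$ with $l(e)=1$.

If $v$ is finite for small $t$, then (F1) gives
$$v(t)=\alpha+\beta t+\kappa t^\theta+o(t^\theta),\qquad\theta\in\mathbb Q\setminus\{0,1\}. \tag{4}$$
Unless $v$ is affine near $0$, there is exactly one such $\theta$ with $\kappa\ne0$, and we call $\kappa t^\theta$ the *first nonaffine term*. The exponent $\theta$ may be negative.

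**Definition 4.1.** Let $\theta\in\mathbb Q\setminus\{0,1\}$. A weight operator $A$ on $E$ is *$\theta$-admissible* if $AL\subset L$ and, as $t\to0^+$, the vector $t^{-A}(b+td)$ is bounded modulo $L$ and $t^{A^*-\theta}c$ is bounded modulo $L^\perp$.

For such an $A$, put $b^A=\Pi_0b+\Pi_1d$ and $c^A=\Pi_\theta^*c$. The *derived problems* are
$$(\mathrm P^A)\qquad\min\ \langle c^A,\xi\rangle\quad\text{s.t.}\quad\xi\in(b^A+L)\cap K^A,$$
$$(\mathrm D^A)\qquad\max\ -\langle\sigma,b^A\rangle\quad\text{s.t.}\quad\sigma\in(c^A+L^\perp)\cap(K^A)^+.$$
Since $\langle c^A,b^A\rangle=0$, problem $(\mathrm D^A)$ is the dual of $(\mathrm P^A)$.

The two problems are also limits of $(\mathrm P_t)$ and $(\mathrm D_t)$. To see this, let $Q$ be the projection along $L$ onto an $A$-invariant complement, so that $Q$ commutes with $A$. Put
$$K_t=t^{-A}K,\qquad b_t=t^{-A}Q(b+td),\qquad c_t=t^{A^*-\theta}(I-Q^*)c,\qquad \ell(t)=\langle c,Q(b+td)\rangle.$$
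Both $b_t$ and $c_t$ are bounded finite sums of powers of $t$. They therefore converge to their constant terms, $b'=Qb^A$ and $c'=(I-Q^*)c^A$. The substitution $x=t^A\xi$, $s=t^{\theta-A^*}\sigma$ turns the constraints into
$$\xi\in(b_t+L)\cap K_t,\qquad\sigma\in(c_t+L^\perp)\cap K_t^+, \tag{5}$$
and the objectives into
$$\langle c,x\rangle=\ell(t)+t^\theta\langle c_t,\xi\rangle,\qquad\langle c-s,b+td\rangle=\ell(t)-t^\theta\langle\sigma,b_t\rangle. \tag{6}$$
Finally, $\langle c^A,Qb^A\rangle=0$ because $\theta\ne0,1$. Hence $\langle c',\xi\rangle=\langle c^A,\xi\rangle$ on $b^A+L=b'+L$, and $\langle\sigma,b'\rangle=\langle\sigma,b^A\rangle$ on $c^A+L^\perp=c'+L^\perp$.

**Theorem 4.1** (*Weak duality*). *Let $A$ be $\theta$-admissible. If $\xi$ is strictly feasible for $(\mathrm P^A)$, then*
$$v(t)\le\ell(t)+\langle c^A,\xi\rangle t^\theta+o(t^\theta).$$
*If $\sigma$ is strictly feasible for $(\mathrm D^A)$, then*
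$$v(t)\ge\ell(t)-\langle\sigma,b^A\rangle t^\theta+o(t^\theta).$$

**Proof.** By (F2) and (1), the points $\xi+b_t-b'$ and $\sigma+c_t-c'$ satisfy the respective constraints in (5) strictly for small $t$. Now apply (6) and, for the second inequality, (3). □

The main task is to find an $A$ for which both derived problems are strictly feasible. We obtain it from a central path.

By [12, Chapter 2], $K$ has a logarithmically homogeneous self-concordant barrier $f$, with some parameter $\nu$. For $x\in\operatorname{int}K$ one has $-\nabla f(x)\in\operatorname{int}K^+$ and $\langle-\nabla f(x),x\rangle=\nu$. The closed unit ball about $x$ in the Hessian norm lies in $K$, and the Hessian norm of any $h\in K$ is at most $\langle-\nabla f(x),h\rangle$.

Suppose that $(\mathrm P_t)$ and $(\mathrm D_t)$ are strictly feasible, and let $\varepsilon>0$. Then $\langle c,\cdot\rangle+\varepsilon f$ has a minimizer $x$ on $b+td+L$, and $s=-\varepsilon\nabla f(x)$ is dual feasible. The properties just listed give
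$$\langle x,s\rangle=\nu\varepsilon,\qquad\langle h,s\rangle x-\varepsilon h\in K\quad\forall h\in K. \tag{7}$$
With $\nu$ fixed, we call any strictly feasible pair satisfying (7) *$\varepsilon$-central*. This condition is semialgebraic, whether or not $f$ is.

**Lemma 4.1.** *Let $\theta\in\mathbb Q$ and $v(t)=\alpha+\beta t+O(t^\theta)$. For small $t$, let $(x(t),s(t))$ be a $t^\theta$-central pair of $(\mathrm P_t)$ and $(\mathrm D_t)$. Then there is $M$ such that $Mx(t)-x(t/2)\in K$ for small $t$.*

**Proof.** The affine function $\phi(t')=\langle c-s(t),b+t'd\rangle$ satisfies $\phi\le v$ and $\phi(t)\ge v(t)-\nu t^\theta$. Hence
$$\phi(t/2)=2\phi(t)-\phi(3t/2)\ge2v(t)-2\nu t^\theta-v(3t/2).$$
Also $\langle c,x(t/2)\rangle\le v(t/2)+\nu(t/2)^\theta$. By (3),
$$0\le\langle x(t/2),s(t)\rangle\le v(t/2)-2v(t)+v(3t/2)+O(t^\theta)=O(t^\theta).$$
Now take $h=x(t/2)$ in (7). □

**Theorem 4.2** (*Strong duality*). *Suppose that $(\mathrm P_t)$ and $(\mathrm D_t)$ are strictly feasible for small $t>0$, and let* (4) *hold, possibly with $\kappa=0$. Then there is a $\theta$-admissible $A$ such that $K^A$ is proper, both derived problems are strictly feasible, and both attain the optimal value $\kappa$.*

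**Proof.** By (F1), choose a $t^\theta$-central pair $(x(t),s(t))$ that is semialgebraic in $t$. Define the norms
$$\|h\|_t=\min\{r\ge0:\ rx(t)\pm h\in K\}.$$
By Lemma 4.1 they satisfy (2). Proposition 2.1 gives $A$ with $AL\subset L$, and $\delta>0$, such that
$$\delta|h|\le\|t^Ah\|_t\le\delta^{-1}|h|\quad\text{for all }h\text{ and all small }t. \tag{8}$$
Put $\xi_t=t^{-A}x(t)$ and $\sigma_t=t^{A^*-\theta}s(t)$.

Since $\|x(t)\|_t\le1$, (8) gives $|\xi_t|\le\delta^{-1}$. It also shows that the ball of radius $\delta$ about $\xi_t$ lies in $K_t$. As $\sigma_t\in K_t^+$, it follows that $\delta|\sigma_t|\le\langle\xi_t,\sigma_t\rangle=\nu$. For $h\in K_t$, (7) and (8) give
$$\langle h,\sigma_t\rangle=t^{-\theta}\langle t^Ah,s(t)\rangle\ge\|t^Ah\|_t\ge\delta|h|.$$
So the ball of radius $\delta$ about $\sigma_t$ lies in $K_t^+$.

We have $\xi_t\in t^{-A}(b+td)+L$ and $\sigma_t\in t^{A^*-\theta}c+L^\perp$. Since both are bounded, $A$ is $\theta$-admissible. By (F1) they converge, and their limits lie in $(b^A+L)\cap\operatorname{int}K^A$ and $(c^A+L^\perp)\cap\operatorname{int}(K^A)^+$. Thus $K^A$ is proper and both derived problems are strictly feasible.

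They therefore attain a common value $\kappa'$, which is approached by strictly feasible points. Theorem 4.1 gives $v(t)=\ell(t)+\kappa't^\theta+o(t^\theta)$. Since $\theta\ne0,1$, comparison with (4) yields $\kappa'=\kappa$. □

**Theorem 4.3** (*Converse duality*). *Let $A$ be $\theta$-admissible, and let both derived problems be strictly feasible, with common value $\kappa$. Then:*

(i) *$(\mathrm P_t)$ and $(\mathrm D_t)$ are strictly feasible for small $t$, and* (4) *holds for some $\alpha,\beta$;*

(ii) *for each $\varepsilon>0$, the sets*
$$\Sigma_t=\{(t^{-A}x,\,t^{A^*-\theta}s):\ x,s\text{ feasible for }(\mathrm P_t),(\mathrm D_t),\ \langle x,s\rangle\le\varepsilon t^\theta\}$$
*converge in the Hausdorff distance to the set $\Sigma$ of feasible pairs of the derived problems with $\langle\xi,\sigma\rangle\le\varepsilon$;*

(iii) *optimal pairs of $(\mathrm P_t)$ and $(\mathrm D_t)$, rescaled in the same way, are bounded, and their cluster points solve the derived problems.*

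**Proof.** Part (i) follows from Theorem 4.1 and its proof. That proof and (F2) also provide $\delta>0$ and bounded pairs $(\bar\xi_t,\bar\sigma_t)$ satisfying (5), whose $\delta$-balls lie in $K_t$ and $K_t^+$. For $(\xi,\sigma)\in\Sigma_t$ we have $\langle\xi-\bar\xi_t,\sigma-\bar\sigma_t\rangle=0$. Hence
$$\delta(|\xi|+|\sigma|)\le\langle\xi,\bar\sigma_t\rangle+\langle\bar\xi_t,\sigma\rangle\le\varepsilon+\langle\bar\xi_t,\bar\sigma_t\rangle .$$
So the sets $\Sigma_t$ are uniformly bounded. Their cluster points lie in $\Sigma$, and cluster points of pairs with zero gap have zero gap. This proves (iii) and one half of (ii).

By (3), the gap is an affine function on the set of feasible pairs of the derived problems, and its minimum is $0$. Strictly feasible pairs with gap less than $\varepsilon$ are therefore dense in $\Sigma$. For each such pair, $(\xi+b_t-b',\sigma+c_t-c')\in\Sigma_t$ for small $t$. This proves the other half. □

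## 5. Exact orders for semidefinite constraints

From now on $E$ is the space of symmetric $n\times n$ matrices with the trace inner product, and $K$ is the positive semidefinite cone. For a strictly feasible pair and $\varepsilon>0$, there is a unique feasible pair with $xs=\varepsilon I$. It comes from the barrier $-\log\det$ and is $\varepsilon$-central with $\nu=n$.

Following Reznick [14], we call a finite set $\Omega\subset\mathbb R$ *mediated* if each of its inner points is the midpoint of two distinct points of $\Omega$. The inner points are all points except the least and the greatest. The next lemma is known from the theory of second-order cone representations (see [11,18]). We include a proof.

**Lemma 5.1.** (i) *A mediated set with endpoints $0,1$ and $r$ inner points consists of rationals with a common denominator at most $2^r$.*

(ii) *If $0<p<q\le2^r$ are integers, then some mediated set with endpoints $0,1$ and at most $r$ inner points contains $p/q$.*

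**Proof.** (i) Choose a midpoint representation of each inner point. The vector $w$ of inner points then satisfies $(2I-N)w\in\mathbb Z^r$. Here $N$ is a $0$–$1$ matrix, and $P=N/2$ is the transition matrix of a random walk stopped at $0$ and $1$. From every inner point the walk can reach $1$ by moving upwards, so $P$ has spectral radius less than $1$. Therefore
$$0<\det(2I-N)=2^r\exp\Big(-\sum_{k\ge1}\frac{\operatorname{tr}P^k}{k}\Big)\le2^r,$$
and Cramer's rule applies.

(ii) Start from the probability measure
$$\pi_r=2^{-r}\big(p\,\delta_1+(q-p)\delta_0+(2^r-q)\delta_{p/q}\big).$$
We construct $\pi_{r-1},\dots,\pi_0$ so that $\pi_j$ has mean $p/q$, at most three atoms, and masses in $2^{-j}\mathbb Z$. For $j\ge1$, either none or two of the masses of $\pi_j$ are odd multiples of $2^{-j}$. In the first case put $\pi_{j-1}=\pi_j$. In the second, remove the smaller of these two masses from both atoms and place the total removed at their midpoint.

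Since $\pi_0=\delta_{p/q}\ne\pi_r$, the last midpoint created is $p/q$. The midpoints together with $0$ and $1$ form the required set. □

The key point is that the orders of a semidefinite program obey this midpoint rule.

**Proposition 5.1.** *Let $(\mathrm P_t)$ and $(\mathrm D_t)$ be strictly feasible for small $t$. Let $\theta\in\mathbb Q$ and $v(t)=\alpha+\beta t+O(t^\theta)$, and let $(x(t),s(t))$ be the feasible pair with $x(t)s(t)=t^\theta I$. In a suitable fixed orthonormal basis there is a rational matrix $W=\operatorname{diag}(w_1,\dots,w_n)$ such that:*

(i) *$t^{-W/2}x(t)t^{-W/2}$ converges to a positive definite matrix $\bar x$;*

(ii) *each point of $\Omega=\{w_1,\dots,w_n\}$ outside $\{0,1,\theta\}$ is the midpoint of two distinct points of $\Omega$;*

(iii) *if* (4) *holds with this $\theta$ and $\kappa\ne0$, then the middle one of the numbers $0,1,\theta$ is also such a midpoint.*

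**Proof.** By Lemma 4.1, $x(t/2)\preceq Mx(t)$. So the semialgebraic norms $u\mapsto(u^Tx(t)^{-1}u)^{1/2}$ on $\mathbb R^n$ satisfy (2). Proposition 2.1, with a self-adjoint operator $W/2$, gives (i).

Let $(\hat x(t),\hat s(t))$ be a semialgebraic feasible pair for which the limits
$$\xi=\lim t^{-W/2}\hat x(t)t^{-W/2},\qquad\sigma=\lim t^{-\theta}\,t^{W/2}\hat s(t)t^{W/2}$$
exist. For every $\tau>0$,
$$\lim_{t\to0^+}t^{-\theta}\langle\hat x(\tau t),\hat s(t)\rangle=\sum_{i,j}\xi_{ij}\sigma_{ij}\,\tau^{(w_i+w_j)/2}. \tag{9}$$
Suppose that a number $w$ is not the midpoint of two distinct points of $\Omega$. Then the coefficient of $\tau^w$ in (9) is the inner product of the principal blocks of $\xi$ and $\sigma$ indexed by $\{i:w_i=w\}$. It is nonnegative, and it is positive if $w\in\Omega$ and $\xi,\sigma\succ0$.

First take the pair $(x(t),s(t))$, for which $\xi=\bar x$ and $\sigma=\bar x^{-1}$. Since $0\le\langle c,x(t)\rangle-v(t)\le nt^\theta$, (F1) gives
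$$\langle c,x(t)\rangle=\alpha+\beta t+kt^\theta+o(t^\theta)$$
for some $k$. By (3), $t^{-\theta}\langle x(\tau t),s(t)\rangle$ equals $k\tau^\theta+o(1)$ plus an affine function of $\tau$. A pointwise limit of affine functions is affine. Hence only the exponents $0,1,\theta$ occur in (9), which proves (ii).

For (iii), take a semialgebraic optimal pair $(\hat x(t),\hat s(t))$. From $\langle\hat x-x,\hat s-s\rangle=0$ we get $\langle\hat x,s\rangle+\langle x,\hat s\rangle=nt^\theta$. Thus $\hat x\preceq nx$ and $\hat s\preceq ns$, and the limits $\xi,\sigma$ exist. The affine function $t'\mapsto\langle c-\hat s(t),b+t'd\rangle$ supports $v$ at $t$. So (3) gives
$$\langle\hat x(\tau t),\hat s(t)\rangle=v(\tau t)-v(t)-(\tau-1)tv'(t).$$
Differentiating the Puiseux series term by term, we find that (9) equals
$$\kappa\,(\tau^\theta-\theta\tau+\theta-1).$$
Convexity of $v$ gives $\kappa\theta(\theta-1)>0$. In each of the cases $\theta<0$, $0<\theta<1$ and $\theta>1$, the coefficient of the middle power is therefore negative. This proves (iii). □

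We next associate a family of matrices with a mediated set $\Omega$ of at least two points. Put $\Omega'=\frac12(\Omega+\Omega)$. Let $H_\Omega$ be the space of generalized Hankel matrices
$$x=\big(z_{(w+w')/2}\big)_{w,w'\in\Omega},\qquad z\in\mathbb R^{\Omega'}.$$

**Lemma 5.2.** *Let $x\in H_\Omega$ be positive semidefinite and let $t>0$. On $\Omega'$, the function $a\mapsto t^{-a}z_a$ is bounded above by the affine function that agrees with it at the endpoints of $\Omega$.*

**Proof.** Let $g$ be the first function minus the second. The $2\times2$ principal submatrices of $x$ give $2g((w+w')/2)\le g(w)+g(w')$ for $w,w'\in\Omega$. If $g$ had a positive maximum on $\Omega$, its largest maximizer would be an inner point, and its midpoint representation would violate this inequality. So $g\le0$ on $\Omega$, and hence on $\Omega'$. □

For $\theta\ne0,1$, let $\theta_1<\theta_2<\theta_3$ be the numbers $0,1,\theta$ in increasing order, and put
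$$\omega(\theta)=\frac{2(\theta_2-\theta_1)}{\theta_3-\theta_1}=\begin{cases}2\theta/(\theta-1),&\theta<0,\\ 2\theta,&0<\theta<1,\\ 2/\theta,&\theta>1.\end{cases}$$

**Theorem 5.1.** *Let $n\ge2$ and $\theta\in\mathbb R\setminus\{0,1\}$. The following are equivalent:*

(a) *some $n\times n$ semidefinite program $(\mathrm P_t)$, not necessarily strictly feasible, has a finite value for small $t>0$, and the first nonaffine term of this value has exponent $\theta$;*

(b) *$\omega(\theta)$ is rational with denominator at most $2^{n-2}$.*

**Proof.** (a)⇒(b). We first reduce to a strictly feasible pair. Let $v$ be finite on $(0,t_0)$. The feasible pairs $(t,x)$ with $0<t<t_0$ form a convex set, whose relative interior projects onto $(0,t_0)$. The matrices in this relative interior have a common range, which contains the range of every matrix in the set. Restricting to this range gives a strictly feasible program of the same form with the same value. Its dual then attains the value $v(t)$.

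Let the columns of $U$ be an orthonormal basis of the largest range of a dual feasible matrix, and write $s=Us'U^T$. Then $s'$ runs through the dual feasible set for the data $U^TbU$, $U^TdU$, $U^TLU$, with any feasible $s'$ as the cost matrix. Both new problems are strictly feasible, and their value differs from $v$ by an affine function. Neither step increases $n$.

Now apply Proposition 5.1. By (ii) and (iii), $\theta_2$ and every point of $\Omega\setminus\{\theta_1,\theta_3\}$ are midpoints of distinct points of $\Omega$. Hence $\Omega$ is mediated, has endpoints $\theta_1,\theta_3$, and has at most $n-2$ inner points. Map $[\theta_1,\theta_3]$ onto $[0,1]$ by the increasing affine map. Then $\omega(\theta)$ is a sum of two points of the image of $\Omega$, and Lemma 5.1(i) gives (b).

(b)⇒(a). We have $0<\omega(\theta)<2$. If $\omega(\theta)\ne1$, apply Lemma 5.1(ii) to its fractional part; otherwise use the set $\{0,1\}$. After an affine map, we obtain a mediated set $\Omega$ with at most $n$ points and endpoints $\theta_1,\theta_3$, such that $\theta_2\in\Omega'$.

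Consider the constraints $x\in H_\Omega$, $x\succeq0$, $z_0=1$ and $z_1=t$. The choice $z_a=t^a$ gives a feasible matrix of rank one. By Lemma 5.2, every feasible matrix satisfies $z_\theta\le t^\theta$ if $0<\theta<1$, and $z_\theta\ge t^\theta$ otherwise. Minimizing $-z_\theta$ or $z_\theta$, respectively, gives $v(t)=-t^\theta$ or $v(t)=t^\theta$. A fixed identity block brings the size up to $n$. □

For example, the exponents in $(0,1)$ that occur for $n=3$ are $1/4$, $1/2$ and $3/4$. The exponent $1/3$ first occurs for $n=4$.

We finally take $d=0$. The feasible pairs with $x(t)s(t)=tI$ then form the usual central path.

**Theorem 5.2.** *Let $n\ge2$, and let $(x(t),s(t))$ be the central path of an $n\times n$ semidefinite program that is strictly feasible together with its dual.*

(i) *The eigenvalues of $x(t)$ have exact orders $t^{w_1},\dots,t^{w_n}$, with rational $w_i\in[0,1]$. The least common denominator $q$ of the $w_i$ is at most $2^{n-2}$.*

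(ii) *For a positive integer $\rho$, the map $h\mapsto(x(h^\rho),s(h^\rho))$ extends analytically across $h=0$ if and only if $q$ divides $\rho$. In particular, the path converges at rate $O(t^{1/q})$, and hence at rate $O(t^{2^{2-n}})$.*

(iii) *Each of the integers $1,2,\dots,2^{n-2}$ is the value of $q$ for some such program.*

**Proof.** (i) Apply Proposition 5.1 with constant $v$ and $\theta=1$. Part (i) of that proposition gives the orders of the eigenvalues. By part (ii), either $\Omega\subset\{0,1\}$ or $\Omega$ is mediated with endpoints $0,1$. Lemma 5.1(i) gives the bound.

(ii) Order the $w_i$ increasingly. The $k$th elementary symmetric function of the eigenvalues of $x(t)$ has exact order $t^{w_1+\dots+w_k}$, and it is a polynomial in the entries. If $x(h^\rho)$ is analytic, then all $\rho(w_1+\dots+w_k)$ are integers. So $q$ divides $\rho$.

For the converse we rescale and use the implicit function theorem, as was done in [6,8] for special $W$. For real $h\ne0$ put
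$$t=h^{2q},\qquad g=\operatorname{diag}(h^{qw_1},\dots,h^{qw_n}).$$
Let $P_h$ be the orthogonal projection onto $g^{-1}Lg^{-1}$, whose orthogonal complement is $gL^\perp g$. For $u\succ0$, the matrices $x=gug$ and $s=tx^{-1}$ are feasible if and only if
$$(I-P_h)u-P_h(u^{-1})=(I-P_h)(g^{-1}bg^{-1})-P_h(t^{-1}gcg). \tag{10}$$

The projection $P_h$ is a bounded rational function of $h$, so it extends analytically to $h=0$. The right-hand side of (10) is also rational. It is bounded as $h\to0^+$, because (10) holds for $u=g^{-1}x(t)g^{-1}$, which tends to $\bar x\succ0$. So it too extends analytically, and $\bar x$ solves (10) at $h=0$.

There the derivative of the left-hand side with respect to $u$ is
$$\Delta\mapsto(I-P_0)\Delta+P_0(\bar x^{-1}\Delta\bar x^{-1}).$$
If this vanishes, then $P_0\Delta=\Delta$ and $\langle\Delta,\bar x^{-1}\Delta\bar x^{-1}\rangle=0$, so $\Delta=0$. Hence (10) has an analytic solution $u(h)\succ0$ near $h=0$. By uniqueness of the central pair,
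$$x(h^{2q})=g\,u(h)\,g,\qquad s(h^{2q})=h^{2q}g^{-1}u(h)^{-1}g^{-1}$$
for small $h\neq0$ of either sign. The right-hand sides are analytic at $0$, since $0\le w_i\le1$. The left-hand sides are even in $h$. The path is therefore a convergent power series in $h^2=t^{1/q}$.

(iii) For $q=1$ take $\Omega=\{0,1\}$. For $1<q\le2^{n-2}$, let $r=\lceil\log_2q\rceil$ and take the set $\Omega\ni1/q$ from Lemma 5.1(ii). Its least common denominator is a multiple of $q$ and is at most $2^r<2q$, so it equals $q$. Put $k=|\Omega|\le n$ and $W=\operatorname{diag}(w)_{w\in\Omega}$. Consider
$$\min\ z_1\quad\text{s.t.}\quad x\in H_\Omega,\quad z_0=1,\quad x\succeq0 .$$

The choice $z_a=k^{-1}\sum_{j=1}^kj^a$ gives a feasible matrix $y$, which is positive definite by (F3). By Lemma 5.2, a positive semidefinite matrix in $H_\Omega$ with $z_0=z_1=0$ is zero. So the dual is strictly feasible. The matrices $y_t=t^{W/2}yt^{W/2}$ are feasible with objective value $O(t)$, so the optimal value is $0$.

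On the central path, $z_1\le kt$. Lemma 5.2 then gives $z_w\le kt^w$ for $w\in\Omega$, and so $x(t)\preceq k^2t^W$. On the other hand, (3) gives
$$t\operatorname{tr}\big(y_tx(t)^{-1}\big)=\langle y_t,s(t)\rangle=O(t),$$
so $y_t\preceq Mx(t)$. Thus the exponents of the eigenvalues of $x(t)$ are exactly the points of $\Omega$. Appending a fixed identity block adds only the exponent $0$ and brings the size up to $n$. □
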